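# Spectral Approximation of a Network from Anonymous Lazy Random Walks: Near-Optimal Observation Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $k$ independent stationary Markov chains on a network of $n$ nodes, seeing only the number of chains at each node. For lazy reversible chains, we prove that the changes in these counts yield a $(1\pm\epsilon)$ spectral approximation of the network's Laplacian after $O(\epsilon^{-2}(t_{\rm cov}/k+n)\ln n)$ steps, with any fixed confidence. Here $t_{\rm cov}$ is the cover time. Every cut is therefore recovered to relative error $\epsilon$, possibly long before any chain has mixed. The logarithm can be removed when $t_{\rm cov}/k\ge n^{1+\Omega(1)}$ and when $t_{\rm cov}/k\le n/\ln^6(kn)$. For small $\epsilon$, we show that every procedure needs $\Omega(\epsilon^{-2}(t_{\rm cov}/k+n))$ steps in the worst case. The earlier guarantee of Martin, Pryer and Zanetti gave additive error, in a time growing with $k^3$ and with the inverse spectral gap.

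## I. INTRODUCTION

An observer outside a wireless network can often tell which devices are transmitting, but cannot follow a packet from one device to the next. What the observer wants to know is usually global: how the network splits into clusters, and how much traffic crosses each bottleneck.

Martin, Pryer and Zanetti [1] modelled this problem by $k$ anonymous copies of a Markov chain with transition matrix $P$ and stationary distribution $\pi$. They showed that

$$
T\gtrsim \frac{k^3\ln(kn)}{\epsilon^{2}\lambda}\cdot\frac{\max_u\pi(u)}{\min_u\pi(u)^2}\tag{1}
$$

steps suffice to estimate $P$ within $\epsilon$ in operator norm, where $\lambda$ is the spectral gap. Their aim was to recover global structure even when individual links cannot be detected.

Two obstacles separate (1) from that aim. First, an additive error $\epsilon$ does not measure cuts of conductance below $\epsilon$, and these are the bottlenecks. All cuts are preserved by the multiplicative spectral approximation of Spielman and Teng [2]. Second, (1) deteriorates when the network is congested or has a bottleneck.

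In this work we determine, up to at most one logarithm, the worst-case time needed for multiplicative approximation from anonymous observations of lazy reversible chains.

### A. Our Contribution

For lazy reversible chains started from stationarity, the answer is

$$
\epsilon^{-2}\Big(\frac{t_{\rm cov}}{k}+n\Big).\tag{2}
$$

We prove a minimax lower bound of this order for small $\epsilon$. A simple estimator attains it within a factor $O(\ln n)$, and within a constant factor unless the two terms are close.

The first term is the time needed to explore the network. When $t_{\rm cov}/k$ exceeds the relaxation time, it is necessary on the constant-factor reweightings of *every* reversible network, even for an observer who can follow each chain. The second term is the cost of anonymity. It depends on neither the congestion nor the bottlenecks.

The upper bound extends to chains that are not lazy or not reversible, provided $\lambda>0$, at the cost of an explicit factor.

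### B. Related Work

Estimation from one trajectory has been studied in terms of spectral gaps [3], [4], and recently without mixing assumptions, under a different loss [5]. Estimation from counts goes back to Smoluchowski, who used the mean squared change of a particle count to measure mobility (see [6]). Our estimator is a matrix form of his statistic. Moment estimators from counts are also studied in [7], [8]. We know of no earlier multiplicative spectral guarantee from counts that avoids the spectral gap.

Spielman and Srivastava [9] obtain spectral approximations from independently sampled edges. Ding, Lee and Peres [10] show that a walk visits all nodes in roughly the right proportions within a constant multiple of the cover time. Hermon and Sousi [11] extend this to $k$ stationary walks. We build on these ideas, and on an inequality of van Handel [12], to control each chain's own contribution.

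The difficulty specific to anonymity is the interference between different chains, which creates $k-1$ false transitions for each true one. We handle it using the forward–backward martingale decomposition of Lyons and Zheng [13] (see [14] for discrete time) and the matrix inequalities of [15], [16].

### C. Organisation

Section II gives the model and Section III the estimator. Section IV states and discusses the theorems, and Section V lists open problems. All proofs are in Section VI.

## II. PROBLEM SETUP

Let $V=\{1,\dots,n\}$ with $n\ge2$. Let $P$ be an irreducible transition matrix on $V$ with stationary distribution $\pi$. Write $\Pi={\rm diag}(\pi)$, and let $P^*$ be the adjoint of $P$ in $\ell^2(\pi)$. The chain is *reversible* if $P=P^*$, and *lazy* if $P(u,u)\ge1/2$ for all $u$. Reversible chains are the random walks on networks with weighted bidirectional links. Laziness gives each hop a random delay.

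Let $X^{(1)},\dots,X^{(k)}$ be independent copies of the chain, each started from $\pi$. As in [1], we observe only the counts

$$
S_t(v)=|\{i:X^{(i)}_t=v\}|,\qquad 0\le t\le T,\quad v\in V.
$$

The traffic on $(u,v)$ is $Q(u,v)=\pi(u)P(u,v)$. The *Laplacian* of the network is

$$
L=\sum_{u,v}Q(u,v)(e_u-e_v)(e_u-e_v)^\top=2\Pi(I-\bar P),\qquad \bar P=\tfrac12(P+P^*).
$$

A symmetric matrix $\hat L$ is an *$\epsilon$-approximation* of $L$ if

$$
(1-\epsilon)L\preceq\hat L\preceq(1+\epsilon)L .
$$

Such a matrix gives the traffic across every cut, and every effective resistance, to relative error $O(\epsilon)$.

We write $t_{\rm cov}$ for the expected time the chain $\bar P$ takes to visit every node, from the worst start. If $P$ is reversible then $\bar P=P$. In that case we denote its eigenvalues by $1=\mu_1>\mu_2\ge\dots\ge\mu_n$ and set $t_{\rm rel}=1/(1-\mu_2)$.

## III. ESTIMATION PROCEDURE

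Our estimators are

$$
\hat L=\frac1{kT}\sum_{t=1}^T(S_t-S_{t-1})(S_t-S_{t-1})^\top,\qquad
\hat\pi=\frac1{kT}\sum_{t=0}^{T-1}S_t .
$$

Both are unbiased and need no tuning. They can be computed online in time $O(n^2T)$. The matrix $\hat L$ is positive semidefinite with zero row sums, although it may have positive off-diagonal entries.

To see why differences are useful, let $f$ be the indicator of a cluster. Then $f^\top(S_t-S_{t-1})$ is the net number of chains entering the cluster. Moves that do not cross its boundary contribute nothing, however many there are. The noise in measuring a cut therefore scales with the traffic across that cut.

## IV. THEORETICAL GUARANTEES

Throughout, $C,c>0$ are universal constants and $C_\delta$ depends only on $\delta$. Their values may change from line to line.

**Theorem 1.** *Let $P$ be lazy and reversible, and let $\epsilon,\delta\in(0,1/2)$. Assume that either*

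*(a) $T\ge C_\delta\,r\,\epsilon^{-2}\big(t_{\rm cov}/k+n^{1+1/r}\big)$ for some $r\ge1$, or*

*(b) $T\ge C_\delta\,\epsilon^{-2}n$ and $kn\ge t_{\rm cov}\ln^6(kn)$.*

*Then, with probability at least $1-\delta$, $\hat L$ is an $\epsilon$-approximation of $L$ and $|\hat\pi(u)-\pi(u)|\le\epsilon\pi(u)$ for all $u$.*

Taking $r=\lceil\ln n\rceil$ shows that $C_\delta\epsilon^{-2}(t_{\rm cov}/k+n)\ln n$ steps suffice for every $k$. The conclusion gives every conductance and every $1-\mu_j$ to relative error $O(\epsilon)$. It also gives an additive guarantee: $I-\frac12{\rm diag}(\hat\pi)^{-1}\hat L$ is within $O(\epsilon)$ of $P$ in the operator norm of $\ell^2(\pi)$.

The table compares the bounds for lazy simple random walks, with $\epsilon$ fixed and logarithms omitted.

| Network | Additive error, by (1) | Relative error, by Theorem 1 |
|---|---|---|
| Regular expander | $k^3n$ | $n$ |
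| Square grid | $k^3n^2$ | $n$ |
| Path | $k^3n^3$ | $n^2/k+n$ |
| Two equal cliques joined by a link | $k^3n^3$ | $n^2/k+n$ |

In the last two rows $t_{\rm rel}\asymp n^2$. For large $k$, these networks are learnt long before any chain mixes.

We next treat general chains. Let $\lambda=1-\sigma_2^2$, where $\sigma_2$ is the second singular value of $P$ on $\ell^2(\pi)$. If $\lambda>0$, then $I-P^*P$ is invertible on mean-zero functions, and we define

$$
\Psi=(I-P^*P)^{-1}(I-P^*),\qquad
\kappa=1+\sup_{f\text{ nonconstant}}\Big(\frac{(\Psi f)^\top L\,\Psi f}{f^\top Lf}\Big)^{1/2}.
$$

For reversible chains $\kappa=1+1/(1+\mu_n)$, which is at most $2$ in the lazy case. In general $\kappa\le1+2/\lambda$, because $\|(I-P^*)f\|_\pi^2\le f^\top Lf\le4\|f\|_\pi^2$.

**Theorem 2.** *Let $P$ be any irreducible chain with $\lambda>0$, and let $\epsilon,\delta\in(0,1/2)$. The conclusion of Theorem 1 holds if, for some $r\ge1$,*

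$$
T\ge C_\delta\,\kappa^2r\,\epsilon^{-2}\big(t_{\rm cov}/k+n^{1+1/r}\big).
$$

This estimator needs some aperiodicity. If two chains alternate deterministically between two nodes, the counts are constant with probability $1/2$.

We turn to lower bounds. Call $P'$ a *reweighting* of a reversible chain $P$ if it is lazy and reversible, $\pi/2\le\pi'\le2\pi$, and $Q(u,v)/10\le Q'(u,v)\le Q(u,v)$ for all $u\ne v$. Reweightings have the same links as $P$. By [10], they also have the same cover time up to a constant factor.

**Theorem 3.** *There is a universal $\epsilon_0>0$ such that the following hold for all $\epsilon\le\epsilon_0$ and $k,T\ge1$.*

*(a) Let $n\ge C$ be even and let $t_0\ge Cn\ln n$. Suppose a procedure sees only the counts and returns an $\epsilon$-approximation with probability at least $2/3$, for every lazy reversible chain on $V$ with uniform $\pi$ and $t_{\rm cov}\le t_0$. Then $T\ge c\,\epsilon^{-2}(t_0/k+n)$.*

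*(b) Let $P$ be any irreducible reversible chain. Suppose a procedure sees all $k$ labelled trajectories and returns an $\epsilon$-approximation with probability at least $2/3$, for every reweighting of $P$. Then $T+t_{\rm rel}\ge c\,\epsilon^{-2}t_{\rm cov}/k$.*

Part (a) shows that (2) is the exact minimax order when $t_{\rm cov}/k\ge n^{1+1/r}$ for a fixed $r$, and when $t_{\rm cov}/k\le n/\ln^6(kn)$.

Part (b) applies to each network separately. If $k\le t_{\rm cov}/(t_{\rm rel}+n^{1+1/r})$ and $\epsilon$ is small, then on the reweightings of that network, labels can shorten the observation time by at most a factor $O(r)$.

## V. CONCLUSION AND FUTURE WORK

For lazy reversible chains, anonymous counts reveal the spectral structure of a network in about $t_{\rm cov}/k+n$ steps. Congestion shortens this time until it reaches order $n$.

Three questions remain. First, our bounds differ by a factor of up to $O(\ln n)$ when $n/\ln^6(kn)<t_{\rm cov}/k<n^{1+o(1)}$. We expect (2) to be exact there, but have not proved it. Second, we do not know whether another estimator can avoid the factor $\kappa^2$. Third, our theorems use exact counts and independent chains. They do not cover on/off measurements or packets that interact through queues.

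## VI. PROOFS

We split $\hat L$ into terms involving one chain and terms involving two, and bound them separately. Symmetrisation, Sudakov's minoration and its dual, and the Sudakov–Fernique inequality are used in their standard forms [17].

### A. Preliminaries

Put $m=kT$ and let $g$ be a standard Gaussian vector. With $L^+$ the pseudoinverse, define

$$
F(v)=(L^{+})^{1/2}e_v,\qquad x(u,v)=F(v)-F(u),\qquad w=\mathbb E\max_{u,v}\langle g,x(u,v)\rangle .
$$

These vectors lie in $\mathbf 1^\perp$, and on this space $x(X_0,X_1)$ has mean zero and covariance $I$. The effective resistance is

$$
R(u,v)=|x(u,v)|^2=\sup_f\frac{(f(u)-f(v))^2}{f^\top Lf},
$$

and $2R(u,v)$ is the commute time of $\bar P$. Let $R=\max_{u,v}R(u,v)$. Then

$$
n-1\le R\le2w^2,\qquad c\,w^2\le t_{\rm cov}\le Cw^2.\tag{3}
$$

The second statement is [10, Theorem 1.9] combined with the majorising measure theorem.

Let $D$ be the diagonal part of $L$, so that $L\preceq2D\preceq4\Pi$. Then $2R(u,v)\ge1/D(u,u)+1/D(v,v)$ for $u\ne v$. Sudakov–Fernique and (3) give

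$$
\mathbb E\|\Pi^{-1/2}g\|_\infty\le\sqrt2\,\mathbb E\|D^{-1/2}g\|_\infty\le Cw.\tag{4}
$$

Call a function $z:V\times V\to\mathbf 1^\perp$ *admissible* if $z(X_0,X_1)$ has mean zero and covariance at most $I$, and $\mathbb E\max_{u,v}|\langle g,z(u,v)\rangle|\le w$. Call it *centred* if $\sum_vP(u,v)z(u,v)=0$ for all $u$. The function $x$ is admissible. The function $\tilde x(u,v)=F(v)-PF(u)$ is admissible and centred, since it is the martingale part of $x$ and its values are averages of values of $x$.

Write $z_{it}=z(X^{(i)}_{t-1},X^{(i)}_t)$, and let $\mathbb E_{t}$ denote expectation given the labelled trajectories up to time $t$. With $\Delta_t=\sum_ix_{it}$, we have

$$
m\,(L^+)^{1/2}\hat L(L^+)^{1/2}=\sum_t\Delta_t\Delta_t^\top=\sum_{i,t}x_{it}x_{it}^\top+\sum_t\sum_{i\ne j}x_{it}x_{jt}^\top.\tag{5}
$$

Let $\Xi$ be the operator norm of the last sum. Since $\hat L\mathbf 1=0$, it suffices to show that the first sum on the right is within $O(\epsilon m)$ of $mI$ and that $\Xi=O(\epsilon m)$. We can then rescale $\epsilon$ and $\delta$.

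### B. Terms Involving One Chain

We use the following result of van Handel [12, Section 7]. Let $e_j(\mathcal B,\|\cdot\|)$ be the least radius at which fewer than $2^{2^j}$ balls cover the Euclidean unit ball $\mathcal B$.

**Theorem 4.** *For positive semidefinite matrices $A_l$, let $\|a\|_*=(\sum_l\langle a,A_la\rangle^2)^{1/4}$. Then*

$$
\mathbb E\Big\|\sum_lg_lA_l\Big\|\le C\Big\|\sum_lA_l^2\Big\|^{1/2}+C\sup_{j\ge0}2^{j/2}e_j(\mathcal B,\|\cdot\|_*)^2 .
$$

The next lemma is a form of his dimension-free Rudelson inequality.

**Lemma 5.** *Let $z_l$ be finitely many independent random vectors with values in a finite set $\mathcal Z$, where $\mathbb E\max_{z\in\mathcal Z}|\langle g,z\rangle|\le w'$. Let $\Sigma=\sum_l\mathbb Ez_lz_l^\top$. Then*

$$
\mathbb E\Big\|\sum_lz_lz_l^\top-\Sigma\Big\|\le C\big(w'\|\Sigma\|^{1/2}+w'^2\big).
$$

*Proof.* Fix the $z_l$, and put $A_l=z_lz_l^\top$ and $s=\|\sum_lA_l\|$. Then $\|\sum_lA_l^2\|\le2w'^2s$ and

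$$
\|a\|_*^2\le\sqrt s\,|a|\max_l|\langle z_l,a\rangle| .
$$

Dual Sudakov partitions $\mathcal B$ into fewer than $2^{2^j}$ sets of diameter at most $C2^{-j/2}w'$ in the seminorm $\max_l|\langle z_l,\cdot\rangle|$. Theorem 4 therefore gives $\mathbb E\|\sum_lg_lA_l\|\le Cw'\sqrt s$. By symmetrisation, the expectation $E$ in the statement satisfies $E\le Cw'(\|\Sigma\|+E)^{1/2}$, which proves the lemma. ∎

We now control the visit counts $N(u)=m\hat\pi(u)$. This is a quantitative blanket time estimate in the spirit of [10], [11].

**Lemma 6.** *If $m\ge C_\delta\epsilon^{-2}w^2$, then with probability at least $1-\delta$ we have $|N(u)-m\pi(u)|\le\epsilon m\pi(u)$ for all $u$.*

*Proof.* Let

$$
\ell(u)=\frac{N(u)+\frac12S_T(u)-\frac12S_0(u)}{m\pi(u)} .
$$

Fix $u\ne v$ and $a>0$. Let $h$ equal $1+a$ at $u$ and $1$ at $v$, and be $\bar P$-harmonic elsewhere. Then $h\ge1$ and $Lh=a(e_u-e_v)/R(u,v)$. Hence

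$$
\Phi:=\frac{(I-\bar P)h}{h}=\frac a{2R(u,v)}\Big(\frac{e_u}{(1+a)\pi(u)}-\frac{e_v}{\pi(v)}\Big).
$$

Since $\bar Ph\le e^{-\Phi}h$, the nonnegative matrix $e^{\Phi/2}\bar Pe^{\Phi/2}$ has spectral radius at most $1$. It is the self-adjoint part of the nonnegative matrix $A=e^{\Phi/2}Pe^{\Phi/2}$. Thus $A$ has numerical radius at most $1$ on $\ell^2(\pi)$. By Berger's power inequality [18], so does each power of $A$. Therefore

$$
\mathbb E\exp\Big(\frac{ma}{2R(u,v)}\Big(\frac{\ell(u)}{1+a}-\ell(v)\Big)\Big)=\langle\mathbf 1,A^T\mathbf 1\rangle_\pi^{\,k}\le1 .
$$

Except with probability $\exp(-ma^2/(2R(u,v)))$, we thus have $\ell(u)\le(1+a)(\ell(v)+a)$. This implies $1+\ell(u)\le(1+a)^2(1+\ell(v))$.

The process $\ln(1+\ell(u))$ therefore has subgaussian increments for the metric $C\sqrt{R(u,v)/m}$. By Talagrand's comparison theorem [19], its expected oscillation is at most $Cw/\sqrt m$. Since $\sum_u\pi(u)\ell(u)=1$, Markov's inequality gives $\max_u|\ell(u)-1|\le\epsilon/2$ with probability at least $1-\delta/2$.

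Finally, apply Lemma 5 and (4) to the vectors $e_u/\sqrt{\pi(u)}$ at the positions of the $k$ chains. For $t\in\{0,T\}$ this gives $\mathbb E\max_u|S_t(u)/\pi(u)-k|\le C(w\sqrt k+w^2)$. The boundary terms in $\ell$ are thus at most $\epsilon/2$ with probability at least $1-\delta/2$. ∎

**Lemma 7.** *Let $z$ be admissible with covariance $\Sigma$. If $m\ge C_\delta\epsilon^{-2}w^2$, then with probability at least $1-\delta$,*

$$
\Big\|\sum_{i,t}z_{it}z_{it}^\top-m\Sigma\Big\|\le\epsilon m,\qquad\sum_{i,t}\mathbb E_{t-1}z_{it}z_{it}^\top\preceq2mI .
$$

*Proof.* The second sum equals $\sum_{u,v}N(u)P(u,v)z(u,v)z(u,v)^\top$, so Lemma 6 bounds it.

For the first sum we use the stack representation (see [20]). Attach to each node $u$ an independent sequence $\xi_{u,1},\xi_{u,2},\dots$ of samples from $P(u,\cdot)$. Run the chains one after another, letting each step from $u$ use the next unused sample. The first sum is then $\mathcal S(N)$, where

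$$
\mathcal S(N')=\sum_u\sum_{j\le N'(u)}z(u,\xi_{u,j})z(u,\xi_{u,j})^\top .
$$

Put $N^-=\lceil(1-\epsilon/2)m\pi\rceil$ and $N^+=\lfloor(1+\epsilon/2)m\pi\rfloor$. By Lemma 6, $N^-\le N\le N^+$ with probability at least $1-\delta/2$. On this event $\mathcal S(N^-)\preceq\mathcal S(N)\preceq\mathcal S(N^+)$.

In particular $N^-\le N^+$, so both $\mathcal S(N^\pm)$ have means within $\epsilon m/2$ of $m\Sigma$. Each is a sum of a fixed number of independent terms. Lemma 5 and Markov's inequality finish the proof. ∎

### C. Terms Involving Two Chains

Fix $r\ge1$ and a large universal constant $K$, and set

$$
\tau=r\big(w^2/k+n^{1+1/r}\big),\qquad B=Kk\tau/\ln n .
$$

For admissible $y$ and $z$, define

$$
Y_t=\sum_iy_{it},\qquad Z_t=\sum_iz_{it},\qquad M_t=\sum_{i\ne j}y_{it}z_{jt}^\top,\qquad a_{it}=|y_{it}|^2+|z_{it}|^2 .
$$

Let $\mathcal G_t$ be the event that $\sum_ia_{it}\le B$ and $|Y_t|^2,|Z_t|^2\le2B$. This event can fail, for example when a chain crosses a bottleneck. We show that such steps cause little interference, even in Frobenius norm.

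**Lemma 8.** $\mathbb E\big[\|M_t\|_F^2\,\mathbb 1_{\mathcal G_t^c}\big]\le Ck^2\tau$.

*Proof.* We drop the index $t$. The pairs $(y_i,z_i)$ are i.i.d. with mean zero, and $\mathbb Ea_1\le2n$.

*Step 1: long vectors carry little variance.* Let $H(b)=\mathbb E[a_1\mathbb 1\{a_1>b\}]$. We claim that

$$
H(b)\le3\exp(Cw^2/b).\tag{6}
$$

The concatenated vector $\xi=(y_1,z_1)$ has covariance at most $2I$, and its set of values has Gaussian width at most $2w$. Take a maximal $\sqrt b/2$-separated set $\mathcal N$ among the values with $|\xi|^2>b$. Sudakov's minoration gives $|\mathcal N|\le\exp(Cw^2/b)$.

Each such value $\xi$ is within $|\xi|/2$ of some $p\in\mathcal N$, so $|\xi|^2\le\frac43\langle\xi,p/|p|\rangle^2$. Summing over $p$ and taking expectations proves (6).

*Step 2: large sums are rare.* Let $\Lambda$ be a sum of at most $2k$ independent copies of $a_1$. We claim that

$$
\mathbb P[\Lambda>B/3]\le Cn^{1/r-1}.\tag{7}
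$$

Put $b=B/(12r)$. For large $K$, (6) gives $H(B/6)\le3n^{1/r}$ and $H(b)\le3n^{1/4}$. Also $b\ge kn/\ln n$. Applying $e^{s/2}\ge s$ with $s=(\ln n)/r$ gives $B\ge Kkn^{1+1/(2r)}$.

If $\Lambda>B/3$, one of three events occurs.

- Some summand exceeds $B/6$. This has probability at most $12kH(B/6)/B\le Cn^{1/r-1}$.
- Two summands exceed $b$. This has probability at most $(2kH(b)/b)^2\le C/n$.
- The summands of size at most $b$ total more than $B/6$. Their total has mean at most $4kn$, so Chernoff's bound gives probability at most $(24ekn/B)^{2r}\le1/n$.

This proves (7).

*Step 3: the event $\sum_ia_i>B$.* Take independent copies $(y_i',z_i')$, with corresponding $a_i'$. By Jensen's inequality,

$$
\mathbb E\Big[\|M\|_F^2\mathbb 1\Big\{\sum_ia_i>B\Big\}\Big]\le
\mathbb E\Big[\Big\|\sum_{i\ne j}(y_i-y_i')(z_j-z_j')^\top\Big\|_F^2\mathbb 1\Big\{\sum_i(a_i+a_i')>B\Big\}\Big].
$$

Exchanging the $i$th pair with its copy negates both of its differences and preserves the indicator. We may therefore multiply the $(i,j)$ term by $s_is_j$, where the $s_i$ are independent uniform signs. Averaging over the signs bounds the squared norm by $8\sum_{i\ne j}(a_i+a_i')(a_j+a_j')$.

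Rename the $2k$ variables $a_1,\dots,a_{2k}$. If their sum exceeds $B$, then $a_1$, $a_2$ or the sum of the others exceeds $B/3$. By independence and (7), the right-hand side is at most

$$
32k^2\big(4nH(B/3)+4n^2\cdot Cn^{1/r-1}\big)\le Ck^2n^{1+1/r}.
$$

*Step 4: the rest of $\mathcal G^c$.* Here $\sum_ia_i\le B$ and $s=\max(|Y|^2,|Z|^2)>2B$. Since $M=YZ^\top-\sum_iy_iz_i^\top$,

$$
\|M\|_F\le s+B\le3(s-B)\le3\max\Big(\sum_{i\ne j}\langle y_i,y_j\rangle,\ \sum_{i\ne j}\langle z_i,z_j\rangle\Big).
$$

Each of the last two sums has second moment at most $2k^2n$. ∎

For the remaining steps we use Tropp's matrix Freedman inequality [15].

**Theorem 9.** *Let $W_t$ be matrix martingale differences with at most $n$ rows and columns and $\|W_t\|\le\rho$. Let $\mathcal V$ be the larger of $\|\sum_t\mathbb E_{t-1}W_tW_t^\top\|$ and $\|\sum_t\mathbb E_{t-1}W_t^\top W_t\|$. Then for $s,v>0$,*

$$
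\mathbb P\Big[\Big\|\sum_tW_t\Big\|\ge s,\ \mathcal V\le v\Big]\le2n\exp\Big(-\frac{s^2/2}{v+\rho s/3}\Big).
$$

**Lemma 10.** *Let $y,z$ be admissible, with $y$ centred. Put $d_t=\mathbb E_{t-1}Z_t$ and $\nu=m+\|\sum_td_td_t^\top\|$. If $T\ge C_\delta\epsilon^{-2}\tau$, then $\|\sum_tM_t\|\le\epsilon\nu$ with probability at least $1-\delta$.*

*Proof.* The chains move independently and $y$ is centred, so $\mathbb E_{t-1}M_t=0$. Write $M_t=W_t+W_t'$, where $W_t$ and $W_t'$ are $M_t\mathbb 1_{\mathcal G_t}$ and $M_t\mathbb 1_{\mathcal G_t^c}$ minus their conditional means.

By orthogonality and Lemma 8, $\mathbb E\|\sum_tW_t'\|_F^2\le Cm^2\tau/T$. Hence $\|\sum_tW_t'\|\le\epsilon m/2$ with probability at least $1-\delta/3$.

On $\mathcal G_t$ we have $\|M_t\|\le3B$ and

$$
M_tM_t^\top\preceq4BY_tY_t^\top+2B\sum_iy_{it}y_{it}^\top,\qquad
M_t^\top M_t\preceq4BZ_tZ_t^\top+2B\sum_iz_{it}z_{it}^\top .
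$$

Conditional independence gives

$$
\mathbb E_{t-1}Y_tY_t^\top=\sum_i\mathbb E_{t-1}y_{it}y_{it}^\top,\qquad
\mathbb E_{t-1}Z_tZ_t^\top\preceq d_td_t^\top+\sum_i\mathbb E_{t-1}z_{it}z_{it}^\top .
$$

Thus $\|W_t\|\le6B$, and by Lemma 7, $\mathcal V\le12B\nu$ with probability at least $1-\delta/3$.

Apply Theorem 9 on each event $2^jm\le\nu<2^{j+1}m$, with $s=2^{j-1}\epsilon m$ and $v=24B2^jm$. This gives

$$
\mathbb P\Big[\Big\|\sum_tW_t\Big\|>\frac{\epsilon\nu}2,\ \mathcal V\le12B\nu\Big]\le\sum_{j\ge0}2n\exp\Big(-\frac{2^j\epsilon^2m}{200B}\Big).
$$

Since $\epsilon^2m/B\ge(C_\delta/K)\ln n$, the sum is at most $\delta/3$. ∎

**Proof of Theorem 2 and Theorem 1(a).** We write each increment as a forward martingale increment minus a backward one. Let $G=\Psi F$, applied to each coordinate, and set

$$
y(u,v)=G(v)-PG(u),\qquad y'(v,u)=y(u,v)-x(u,v).\tag{8}
$$

The function $y$ is centred for $P$. The function $y'$ is centred for $P^*$, because

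$$
\sum_uP^*(v,u)y'(v,u)=\big[(I-P^*P)G-(I-P^*)F\big](v)=0 .
$$

For a unit vector $a\perp\mathbf 1$, the function $f=\langle a,F\rangle$ has $f^\top Lf=1$. Hence $(\Psi f)^\top L\Psi f\le(\kappa-1)^2$. It follows that $y$ has covariance at most $(\kappa-1)^2I$, and that $|G(u)-G(v)|\le(\kappa-1)|F(u)-F(v)|$. The values of $y$ are averages of differences of $G$, so Sudakov–Fernique bounds their width by $(\kappa-1)w$.

Thus $y/\kappa$ is admissible for $P$. By the triangle inequality, $y'/\kappa$ is admissible for $P^*$, which has the same Laplacian.

With $y'_{it}=y'(X^{(i)}_t,X^{(i)}_{t-1})$, we have

$$
\sum_t\sum_{i\ne j}x_{it}x_{jt}^\top=\sum_t\sum_{i\ne j}y_{it}x_{jt}^\top+\sum_t\sum_{i\ne j}y'_{it}(-x_{jt})^\top.\tag{9}
$$

The following bounds hold together with probability $1-O(\delta)$. Let $U_t=\sum_i\tilde x_{it}$. Lemma 7, and Lemma 10 for the pair $(\tilde x,\tilde x)$, give $\|\sum_tU_tU_t^\top\|\le3m$. By (5) and Lemma 7, $\|\sum_t\Delta_t\Delta_t^\top\|\le2m+\Xi$. The drift $d_t=\mathbb E_{t-1}\Delta_t$ equals $\Delta_t-U_t$, so

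$$
\Big\|\sum_td_td_t^\top\Big\|\le10m+2\Xi .
$$

Apply Lemma 10 to the pair $(y/\kappa,x)$ with accuracy $\epsilon/\kappa$. The first sum on the right of (9) then has norm at most $\epsilon(11m+2\Xi)$. Time reversal leaves $\Xi$ unchanged, so the same argument for $P^*$ and $y'/\kappa$ gives the same bound on the second sum. Hence

$$
\Xi\le22\epsilon m+4\epsilon\,\Xi ,
$$

and $\Xi\le44\epsilon m$ when $\epsilon\le1/8$.

Together with (3), (5) and Lemmas 6 and 7, this proves Theorem 2. Theorem 1(a) follows because lazy reversible chains have $\lambda>0$ and $\kappa\le2$. ∎

### D. High Congestion

We need the universality theorem of Brailovskaya and van Handel [16] in the following form.

**Theorem 11.** *Let $Z$ be a sum of independent, mean-zero, symmetric $d\times d$ matrices, each of norm at most $\rho$. Let $Z_{\rm g}$ be an independent centred Gaussian matrix with the same covariance. Put $\sigma^2=\|\mathbb EZ^2\|$ and $\sigma_*^2=\sup_{|a|=|b|=1}\mathbb E|\langle a,Zb\rangle|^2$. For $s>0$, with probability at least $1-de^{-s}$,*

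$$
\|Z\|\le\|Z_{\rm g}\|+C\big(\sigma_*s^{1/2}+\rho^{1/3}\sigma^{2/3}s^{2/3}+\rho s\big).
$$

Let $A_i$ be the matrix with columns $x_{i1},\dots,x_{iT}$, and let $A=\sum_iA_i$.

**Lemma 12.** *Let $P$ be lazy and reversible, with $kn\ge t_{\rm cov}\ln^6(kn)$. If $O$ is a fixed matrix with $T$ rows and at most $n$ orthonormal columns, then $\mathbb E\|AO\|^2\le Ckn$.*

*Proof.* We first treat one chain. The rows $o_t$ of $O$ satisfy $|o_t|\le1$, $\sum_to_to_t^\top=I$ and $\sum_t|o_t|^2\le n$. Put

$$
\Lambda_u=\sum_t|o_t|^2\,\frac{\mathbb 1\{X^{(1)}_{t-1}=u\}}{\pi(u)} .
$$

By laziness and reversibility, the numbers $P^j(u,u)/\pi(u)-1$ are nonnegative. Their sum over $j\ge0$ is the expected hitting time of $u$ from $\pi$ [21], which is at most $2R$. Hence, for every $t$,

$$
\sum_{j=0}^{T-t}|o_{t+j}|^2\frac{P^j(u,u)}{\pi(u)}\le n+2R\le Cw^2 .
$$

Expanding $\Lambda_u^p$ over ordered times gives $\mathbb E\Lambda_u^p\le p!\,(Cw^2)^p$. Thus $\max_u\Lambda_u\le Cw^2s$ except with probability $2ne^{-s}$.

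With $y$ as in (8), the martingale $\sum_ty_{1t}o_t^\top$ has increments of norm at most $Cw$ and $\mathcal V\le C(w^2+\max_u\Lambda_u)$. Apply Theorem 9 to it, and to its backward counterpart with $y'$. Since $x=y-y'$, we obtain

$$
\mathbb P\big[\|A_1O\|>Cws\big]\le Cne^{-s}\qquad(s\ge1).\tag{10}
$$

The same decomposition and orthogonality of martingale increments give, for every fixed matrix $\Theta$,

$$
\mathbb E\langle\Theta,A_1O\rangle^2\le C\|\Theta\|_F^2.\tag{11}
$$

By symmetrisation, it suffices to bound $\sum_is_iA_iO$ with independent uniform signs $s_i$. Take $\rho=Cw\ln(kn)$ with $C$ large. By (10), the summands of norm above $\rho$ contribute at most $k^2\,\mathbb E[\|A_1O\|^2\mathbb 1\{\|A_1O\|>\rho\}]\le w^2$ in mean square.

Apply Theorem 11 to the symmetric dilation of the truncated sum. By (11), the covariance of that sum is dominated by the covariance of a matrix with independent $N(0,Ck)$ entries. Hence $\mathbb E\|Z_{\rm g}\|^2\le Ckn$, $\sigma^2\le Ckn$ and $\sigma_*^2\le Ck$. Using $\rho^{1/3}\sigma^{2/3}s^{2/3}\le\sigma+\rho s^2$ and integrating the tail gives

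$$
\mathbb E\|AO\|^2\le C\big(kn+w^2\ln^6(kn)\big)\le Ckn .\qquad∎
$$

**Proof of Theorem 1(b).** Split the columns of $A$ into $\lceil T/n\rceil$ blocks of at most $n$ columns. Lemma 12 gives $\mathbb E\|A\|^2\le Cm$.

Let $A'$ be an independent copy of $A$. Splitting the chains into two random groups and applying Jensen's inequality gives the usual decoupling bound

$$
\mathbb E\,\Xi=\mathbb E\Big\|\sum_{i\ne j}A_iA_j^\top\Big\|\le4\,\mathbb E\|AA'^\top\| .
$$

Condition on $A'$, and let the columns of $O$ be an orthonormal basis of its row space. Then $\|AA'^\top\|\le\|AO\|\,\|A'\|$. Lemma 12 now gives $\mathbb E\,\Xi\le C\sqrt{kn\,m}=Cm\sqrt{n/T}$. Markov's inequality and Lemmas 6 and 7 complete the proof. ∎

### E. Lower Bounds

**Proof of Theorem 3(a).** We bound $T$ below by each of the two terms.

*The term $t_0/k$.* Give each move between distinct nodes probability $1/(2n)$, except that moves into or out of node $1$ have probability $q/(2n)$, where $q\le1$. The remaining probability is holding. The cover time is $O(n\ln n+n/q)$.

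Choose $q$ to be a large constant multiple of $n/t_0$, and compare $q$ with $(1-4\epsilon)q$. Both chains belong to the class. The entry $L(1,1)$ shows that they have no common $\epsilon$-approximation. The relative entropy between their labelled trajectories is at most $CkT\epsilon^2q/n$. Pinsker's inequality forces $kT\ge c\,\epsilon^{-2}t_0$.

*The term $n$.* Put $\beta=4\epsilon$. For a balanced vector $\sigma\in\{\pm1\}^n$, let each chain be *active* at each step with probability $1/2$. An active chain at $u$ moves to $v$ with probability $(1+\beta\sigma_u\sigma_v)/n$, and an inactive chain stays. The cover time is $O(n\ln n)$, and

$$
\sigma^\top L_{\sigma'}\,\sigma=1-\beta\langle\sigma,\sigma'\rangle^2/n^2 .
$$

A random choice gives $e^{cn}$ balanced vectors with pairwise $|\langle\sigma,\sigma'\rangle|\le n/2$. No two of their Laplacians have a common $\epsilon$-approximation.

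Reveal also the number of active chains at each node before each step. Consider a step with $j$ active chains. Let $a_i$ and $b_i$ be the signs of their origins and destinations. By stationarity, the pairs $(a_i,b_i)$ are independent, with uniform marginals and correlation $\beta$. Given $\sum_ib_i$, the destination counts have the same law as when $\beta=0$.

This step therefore adds the mutual information of $\sum_ia_i$ and $\sum_ib_i$ to the relative entropy with respect to the model $\beta=0$. Expanding $\prod_i(1+\beta a_ib_i)$ shows that the joint density of the two sums, relative to their product law, is

$$
\sum_{l=0}^j\beta^lh_l(a)h_l(b),
$$

where the $h_l$ are the orthonormalised elementary symmetric polynomials. The mutual information is at most the $\chi^2$-divergence, which is $\sum_{l=1}^j\beta^{2l}\le2\beta^2$ for every $j$. A similar calculation appears in the broken sample problem [22].

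The total relative entropy is at most $2\beta^2T$. Fano's inequality gives $T\ge c\,\epsilon^{-2}n$. ∎

**Proof of Theorem 3(b).** We perturb $P$ by a Gaussian field and show that the posterior remains spread out.

Let $C_0$ be a large constant, and suppose that $k(T+t_{\rm rel})\le m_0:=w^2/(C_0\epsilon)^2$. Increasing $T$ only helps the procedure, so we may assume $m_0\le m\le2m_0$. Then $kt_{\rm rel}\le m$, and $\rho:=w/\sqrt m$ lies in $[C_0\epsilon/2,\,C_0\epsilon]$. We choose $\epsilon_0$ after $C_0$, so $\rho$ is as small as needed. No other constant depends on $C_0$.

*Step 1: the prior.* The parameter is a pair $\theta=(\phi,\psi)$ of functions on $V$ with $\pi(\phi)=0$. Put $\|\theta\|^2=\phi^\top L\phi+\psi^\top D\psi$. Let $\gamma_s$ be the Gaussian law with density proportional to $e^{-s\|\theta\|^2/2}$. Define

$$
J=I-\tfrac12D^{-1}L,\qquad q(\theta)=\|J(\phi+\psi)\|_\infty .
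$$

We claim that the median of $q$ under $\gamma_1$ is at least $cw$. Let $\bar q$ be its mean. By independence and Jensen's inequality, $\mathbb E\|J\phi\|_\infty$ and $\mathbb E\|J\psi\|_\infty$ are at most $\bar q$.

Conjugating $J$ by a random diagonal sign matrix and averaging gives $I/2$. The law of $\psi$ is invariant under sign changes, so $\mathbb E\|\psi\|_\infty\le2\bar q$. Also $D^{-1}L\phi$ has covariance $D^{-1}LD^{-1}\preceq2D^{-1}$, while $\psi$ has covariance $D^{-1}$. Since $\phi=J\phi+\frac12D^{-1}L\phi$,

$$
w/2\le\mathbb E\|\phi\|_\infty\le(1+\sqrt2)\,\bar q .
$$

The mean and median of a Gaussian seminorm are comparable [17], which proves the claim.

Draw $\theta$ from $\gamma_m$. Call it *small* if $\|\phi\|_\infty,\|\psi\|_\infty\le C_1\rho$. By (4), this has probability at least $0.99$ for a large constant $C_1$.

*Step 2: the chains.* With $\chi(s)=e^s/(1+e^s)$, set

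$$
P_\theta(u,v)=\tfrac12P(u,v)\,\chi(\phi_v-\phi_u)\,\chi(\psi_u+\psi_v)\qquad(u\ne v),
$$

and let the remaining probability be holding. This chain is lazy, and reversible with respect to the law proportional to $\pi e^\phi$.

Fix a smooth compactly supported function $\omega$ with $\omega(s)=s$ for $|s|\le1$. Start the chains from the law proportional to $\pi e^{\omega(\phi)}$. For small $\theta$ this start is stationary, and for $u\ne v$,

$$
Q_\theta(u,v)=\tfrac18Q(u,v)\Big(1+\tfrac12(\phi_u+\phi_v+\psi_u+\psi_v)+O(\rho^2)\Big).
$$

Thus $P_\theta$ is a reweighting, and $8L_\theta(u,u)/L(u,u)=1+J(\phi+\psi)(u)+O(\rho^2)$. If two small parameters have a common $\epsilon$-approximation, their difference lies in the symmetric convex set

$$
\mathcal K=\{\theta:q(\theta)\le C(\epsilon+\rho^2)\}.
$$

*Step 3: curvature of the posterior.* Let $\mathcal A$ be the event that the data satisfy the following three conditions.

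- $N(u)\le4m\pi(u)$ for all $u$.
- The Laplacian with unit weight for each observed jump is at most $2mL$.
- $\sum_if(X_0^{(i)})^2\le Cm\,f^\top Lf$ whenever $\pi(f)=0$.

For each small $\theta$, this event has probability at least $0.97$. The first two conditions follow from Lemmas 6 and 7 for $P_\theta$, whose width is at most $\sqrt{10}\,w$. The third follows from Lemma 5 for the vectors $F(X_0^{(i)})-\pi(F)$, using $\pi(f^2)\le\frac12t_{\rm rel}f^\top Lf$ and $kt_{\rm rel}\le m$.

Differentiate the negative log-likelihood twice in a direction $(f,h)$, at an arbitrary parameter value. Put $\Gamma(u,v)=(f_u-f_v)^2+h_u^2+h_v^2$. The first two derivatives of $\chi$, $\ln\chi$ and $\omega$ are bounded, and all holding probabilities are at least $1/2$. Therefore:

- a jump from $u$ to $v\ne u$ contributes at most $C\,\Gamma(u,v)$;
- a hold at $u$ contributes at most $C\sum_{v\ne u}P(u,v)\Gamma(u,v)$;
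- a start at $u$ contributes at most $C(f_u^2+\pi(f^2))$.

On $\mathcal A$, these contributions total at most $Cm\|(f,h)\|^2$. Hence there is a constant $C_2$ such that, for every $\theta_0$, the posterior law of $\theta-\theta_0$ has a log-convex density $p$ with respect to $\gamma=\gamma_{C_2m}$.

*Step 4: conclusion.* The even part $\bar p$ of $p$ is convex, so its sublevel sets are symmetric and convex. The Gaussian correlation inequality [23] states that two such sets are positively correlated under a centred Gaussian law. Thus

$$
\gamma(\mathcal K\cap\{\bar p>s\})\le\gamma(\mathcal K)\,\gamma(\bar p>s).
$$

Integrating over $s$ shows that, on $\mathcal A$, every translate of $\mathcal K$ has posterior probability at most $\gamma(\mathcal K)$. This is a special case of an inequality of Hargé [24].

By Step 1, the median of $q$ under $\gamma$ is at least $c\rho$. Choosing $C_0$ large and then $\epsilon_0$ small makes $C(\epsilon+\rho^2)<c\rho$, so $\gamma(\mathcal K)\le1/2$.

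By Step 2, the small parameters for which a given output is correct lie in one translate of $\mathcal K$. The probability that $\theta$ is small and the procedure succeeds is therefore at most $0.03+1/2$. By hypothesis it is at least $0.99\cdot2/3=0.66$. This contradiction, together with (3), proves the theorem. ∎
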